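# Fixed Prices Approximate the Optimal Conditional Value-at-Risk in Dynamic Pricing with I.I.D. Unit Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical evidence suggests that a seller who maximizes the Conditional Value-at-Risk (CVaR) of total revenue loses little by never changing the price. We ask how large this loss can be. Customers have unit demand and an i.i.d. willingness-to-pay with an arbitrary distribution on $[0,1]$. Let $F$ be the CVaR of the best fixed price and $D$ that of the best dynamic policy. We prove that $D\le 2F+3\min\{F,\sqrt F\}$ for every horizon, capacity and probability level. Thus, a fixed price always attains one fifth of the optimum. With ample capacity, $2F$ improves to $F$.

Risk aversion nevertheless raises the worst-case value of dynamic pricing. The ratio $D/F$ is known to be at most 2 under risk neutrality, whereas no bound below $7/2$ holds for all probability levels. Moreover, if the level is exponentially small in the horizon, the ratio can remain close to 2 in arbitrarily large markets, even for a willingness-to-pay that is uniform on an interval. The exact worst-case ratio, between $7/2$ and 5, remains open.

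**Keywords:** Revenue Management, Dynamic Pricing, Fixed Prices, Conditional Value-at-Risk, Worst-Case Analysis

## 1 Introduction

A fixed price is easy to compute, to communicate and to justify to customers. For a risk-neutral seller, its cost is well understood. It earns at least half of the optimal expected revenue, and under a regularity condition it is asymptotically optimal in large markets.

Gönsch et al. (2018) study a seller who instead maximizes the CVaR of total revenue, that is, the mean of the worst fraction $\alpha$ of outcomes. One of their benchmarks is the CVaR-optimal fixed price. With ten periods and a uniform willingness-to-pay (WTP), it reaches more than 98% of the CVaR of their dynamic policy, averaged over $\alpha$. This raises the question of whether a fixed price has any guarantee that holds for all instances and all degrees of risk aversion.

The usual argument compares a fixed price with an upper bound on expected revenue. It cannot answer this question, because the optimal CVaR may be a vanishing fraction of the optimal expected revenue. Furthermore, a CVaR-maximizing seller benefits from reacting to past revenue, even if capacity never binds.

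We make three contributions for the model with i.i.d. unit-demand customers.

- A fixed price attains at least $1/5$ of the optimal CVaR, and at least $1/4$ with ample capacity. As the CVaR grows relative to the highest possible price, these guarantees tend to $1/2$ and 1, uniformly in $\alpha$ and in the distribution (Proposition 3).
- No guarantee above $2/7$ holds for all instances, and none above $2/5$ holds with ample capacity (Proposition 4). The corresponding risk-neutral guarantees are $1/2$ and 1.
- The large-market guarantee $1/2$ is tight even for uniform distributions on an interval, provided that $\alpha$ may shrink with the horizon (Proposition 5). Hence, the classical asymptotic optimality of fixed prices is not uniform in $\alpha$.

Section 2 discusses related work, and Section 3 introduces the model. Sections 4 and 5 derive the guarantees for one unit and for arbitrary capacity. Section 6 presents worst-case examples, and Section 7 concludes. All proofs are in the supplement.

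## 2 Literature review

### 2.1 Fixed prices under risk neutrality

Gallego and van Ryzin (1994) prove the asymptotic optimality of fixed prices for regular demand. The closest theoretical work is Dütting et al. (2016), who determine the exact worst-case ratio of dynamic to fixed pricing in our setting for $\alpha=1$. We restate their bounds in Section 3.3.

### 2.2 Risk-averse pricing

Koenig and Meissner (2010) compare the revenue risk of list prices and dynamic prices numerically. Gönsch et al. (2018) optimize CVaR and show that, for one unit, the optimal price is initially constant.

Sundararajan and Yan (2010) and Bhalgat et al. (2011) approximate a risk-averse seller's optimal expected utility by simple mechanisms. These guarantees do not transfer to CVaR uniformly, because an error in expected shortfall is multiplied by $1/\alpha$. Nekouyan et al. (2025) study tail risk with few price changes for randomized online algorithms. We are not aware of an earlier guarantee for a fixed price against the CVaR-optimal dynamic policy that is independent of $\alpha$.

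Several of our tools are established ones:

- Tracking the shortfall from a target follows Rockafellar and Uryasev (2002) and Bäuerle and Ott (2011).
- Bounding a static risk measure by a composition of one-period measures is studied by Iancu et al. (2015). The resulting modified selling probabilities appear in Schur et al. (2019).
- Our Chernoff step is the comparison of CVaR with entropic Value-at-Risk (Ahmadi-Javid 2012).
- Truncated powers are familiar test functions in martingale inequalities (e.g., Bentkus 2004).

We do not use the Bellman equation over probability levels, which need not be exact in general decision processes (Hau et al. 2023).

## 3 Modeling fixed and dynamic prices under CVaR

### 3.1 Setting and notation

A firm has $C$ units and faces $T$ customers, one per period, where $1\le C\le T$. Capacity is *ample* if $C=T$. The WTPs are i.i.d. copies of a random variable $X\in[0,1]$. While stock lasts, a customer facing price $r$ buys one unit with probability $p(r)=\mathbb P(X\ge r)$.

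Unlike Gönsch et al. (2018), we require neither continuity nor concavity. A dynamic policy may randomize and may use the entire history. We denote total revenue by $R$ and write $x_+=\max\{x,0\}$.

### 3.2 Representations of CVaR

For a level $\alpha\in(0,1]$, $\mathrm{CVaR}_\alpha(R)$ is the average of the quantile function of $R$ over $(0,\alpha)$. Equivalently,

$$\mathrm{CVaR}_\alpha(R)=\min\{\mathbb E[ZR]:0\le Z\le 1/\alpha,\ \mathbb E[Z]=1\}=\sup_{q\in\mathbb R}\Big\{q-\frac1\alpha\mathbb E[(q-R)_+]\Big\}.\tag{1}$$

CVaR is monotone, positively homogeneous and translation equivariant. For $R\ge0$ and $x\ge0$, (1) also gives

$$\mathbb P(R\le x)\ge\alpha\ \Rightarrow\ \mathrm{CVaR}_\alpha(R)\le x,\qquad \mathrm{CVaR}_\alpha(R)\ge x\Big(1-\frac{\mathbb P(R<x)}{\alpha}\Big).\tag{2}$$

### 3.3 Problem statement

Let $N_p$ be binomial with parameters $T$ and $p$, and define

$$g_C(p)=\mathrm{CVaR}_\alpha(\min\{N_p,C\}),\qquad g(p)=\mathrm{CVaR}_\alpha(N_p).$$

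We compare

$$F=\sup_r\ r\,g_C(p(r))\qquad\text{and}\qquad D=\sup_{\text{policies}}\mathrm{CVaR}_\alpha(R).$$

A distribution is *regular* if its revenue curve $J(u)=u\cdot\max\{r\in[0,1]:p(r)\ge u\}$ is concave on $[0,1]$. For $\alpha=1$, Dütting et al. (2016) prove the tight bounds

$$D\le\Big(2-\frac CT\Big)F\quad\text{in general},\qquad D\le\frac{C\,F}{\mathbb E[\min\{N_{C/T},C\}]}\quad\text{for regular distributions}.\tag{3}$$

The second factor is at most $e/(e-1)$ and tends to 1 as $C\to\infty$.

## 4 Guarantees for $C=1$

We first spread the probability level evenly over the periods. For a selling probability $p$, let

$$\beta=\alpha^{1/T},\qquad B=T\Big(\frac1\beta-1\Big),\qquad m=m(p)=T\Big(1-\frac{1-p}{\beta}\Big).$$

Then $m\le T$ and

$$\frac{1-p}{\beta}=1-\frac mT,\qquad \frac p\beta=\frac{m+B}{T}.\tag{4}$$

Let $\mathbb Q$ be the measure under which every WTP is independently conditioned on the lowest fraction $\beta$ of its distribution, splitting an atom if necessary. Its density is at most $\beta^{-T}=1/\alpha$, and its selling probability is $m_+/T$. By (1), every policy satisfies

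$$\mathrm{CVaR}_\alpha(R)\le\mathbb E_{\mathbb Q}[R].\tag{5}$$

**Proposition 1** *Let $C=1$ and $\alpha\in(0,1]$. Then both bounds in (3) remain valid. For each $\alpha$, the supremum of $D/F$ over all horizons and distributions is 2.*

The reason is that (5) is an equality for every fixed price when there is one unit. With more units, (5) can be far too weak. For example, let $T\ge2$ and $1-p=\alpha^{1/(T-1)}$. Then $g(p)\le1$, whereas $m(p)\to T$ as $\alpha\to0$.

## 5 Guarantees for arbitrary capacity

### 5.1 Properties of a fixed price

The first lemma controls the gap between $m(p)$ and $g(p)$. Let $\psi(x)=e^x-1-x$.

**Lemma 1** *Let $m=m(p)>0$ and $k=g(p)$. There is a number $\lambda\ge0$ such that*

*(a) $m\le k(1+\lambda)$ and $m\le k(1+m)$;*

*(b) $k\,\psi(\lambda)\le B$ and $\lambda\le k(1+\lambda)$;*

*(c) for all real $n\ge1$, $r\ge0$ and $x$,*

$$\Big(1-\frac mT\Big)x_+^n+\frac{m+B}{T}(x-r)_+^n\ \ge\ \Big(x-\frac{rk}{T}\Big(1+\frac\lambda n\Big)\Big)_+^n.$$

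For $n=1$, part (c) loses the factor $1+\lambda$, which may be large. A higher power of the shortfall reduces this factor to $1+\lambda/n$. The second lemma isolates the effect of capacity.

**Lemma 2** *For all $p$, we have $g(p)\le g_C(p)\,\big(1+g(p)/C\big)$.*

### 5.2 Choosing adaptively among offers

We now ignore capacity. An *offer* $(r,p)\in[0,1]^2$ pays $r$ with probability $p$, conditionally on the past, and pays nothing otherwise. Repeating it $T$ times yields a CVaR of $r\,g(p)$.

**Proposition 2** *Suppose that a policy chooses one offer in each of $T$ periods, and that every offer it can choose satisfies $r\,g(p)\le W$. Then its total revenue satisfies*

$$\mathrm{CVaR}_\alpha(R)\le W+3\min\{W,\sqrt W\}.$$

The proof bounds the shortfall from below by a function that is a power near zero and linear further out. Lemma 1(c) handles the first part. The linear part exploits that a high power is needed only when $B$ is large. By (4), a sale then carries much more weight than it does under $\mathbb Q$, and this extra weight offsets the revenue of the sale.

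### 5.3 The guarantee of a fixed price

Combining Proposition 2 with Lemma 2 gives the main result.

**Proposition 3** *For every WTP distribution on $[0,1]$, all $C\le T$ and all $\alpha\in(0,1]$,*

$$D\le 2F+3\min\{F,\sqrt F\}\le5F.$$

*If capacity is ample, then*

$$D\le F+3\min\{F,\sqrt F\}\le4F.$$

The proof charges $F/C$ for each unit of stock. The charges total $F$, and the prices net of the charge satisfy the hypothesis of Proposition 2 with $W=F$.

**Remark 1** With ample capacity, $D/F\to1$ along every sequence of instances with $F\to\infty$. Both the distribution and the level may change arbitrarily along the sequence.

## 6 Worst-case examples

### 6.1 The risk-neutral bounds fail

**Proposition 4** *The supremum of $D/F$ over all distributions, $T$, $C$ and $\alpha$ is at least $7/2$. Restricted to ample capacity, it is at least $5/2$.*

The examples use a discrete WTP and a very small $\alpha$. Their highest price fails over the whole horizon with probability exactly $\alpha$, so it is worthless as a fixed price. A dynamic seller switches to it after an unusually poor start. The joint probability of that start and a subsequent failure is then negligible relative to $\alpha$.

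### 6.2 Large markets

The next two results show that neither the coefficient 2 nor the order $\sqrt F$ for ample capacity can be improved in Proposition 3.

**Proposition 5** *For every $\varepsilon>0$, there are a uniform distribution on a subinterval of $[0,1]$ and constants $\rho,\beta\in(0,1)$ with the following property. If $C=\lfloor\rho T\rfloor$, $\alpha=\beta^T$ and $T\to\infty$, then $F\to\infty$ and $\liminf D/F\ge2-\varepsilon$.*

Uniform distributions are regular. By (3), the same instances therefore have $D/F\to1$ under risk neutrality. Proposition 5 also shows that the factor $e/(e-1)$ for regular distributions fails under CVaR when there are many units.

**Proposition 6** *For every fixed $\alpha\in(0,1)$, there is a sequence of instances with ample capacity such that $F\to\infty$ and $\liminf\,(D-F)/\sqrt F>0$.*

## 7 Conclusions

With i.i.d. unit-demand customers, dynamic pricing improves on the CVaR of the best fixed price by at most a universal factor. This factor lies between $7/2$ and 5. The worst case is exactly 2 for one unit and in the large-market limit.

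### 7.1 Managerial implications

A one-dimensional search for the CVaR-optimal fixed price yields an upper bound on what any dynamic policy could achieve. If capacity is ample and this CVaR is large relative to a single price, price changes add little in relative terms. If capacity is scarce and risk aversion is extreme, a large market and well-behaved demand do not suffice to justify a fixed price.

### 7.2 Extensions

The universal factor depends on both unit demand and the use of a single probability level.

**Proposition 7**

*(a) Suppose that capacity is unlimited and that customers have i.i.d. nonincreasing multi-unit demand functions. For every $T\ge2$, the supremum of $D/F$ over demand distributions and levels is at least $T$.*

*(b) Suppose that demand is as in Section 3.1, and that the objective is a weighted average of CVaRs at $M$ levels. Then the supremum of $D/F$ over instances, weights and levels lies between $M$ and $5M$.*

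### 7.3 Future research

The exact constant in Proposition 3 remains open, also for regular distributions. Since Propositions 4 and 5 use very small levels, it would also be useful to know the worst case for each fixed $\alpha$.

# Supplement: Proofs

## S.1 Proof of Proposition 1

For $C=1$, a fixed price $r$ has

$$\mathrm{CVaR}_\alpha(R)=r\Big(1-\frac{(1-p)^T}{\alpha}\Big)_+=r\Big(1-\Big(1-\frac{m_+}{T}\Big)^T\Big)=\mathbb E_{\mathbb Q}[R].$$

Thus, $F$ equals the risk-neutral fixed-price value under $\mathbb Q$. By (5), $D$ is at most the risk-neutral dynamic value under $\mathbb Q$. Applying (3) under $\mathbb Q$ gives the first bound.

For the second bound, we show that regularity is preserved when $\beta<1$. A concave revenue curve $J$ is the infimum of its affine majorants $a+bu$, and these have $a\ge J(0)=0$. The revenue curve under $\mathbb Q$ is

$$\frac{u\,J(1-\beta+\beta u)}{1-\beta+\beta u}=\inf_{(a,b)}\Big\{bu+\frac{au}{1-\beta+\beta u}\Big\}.$$

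This is an infimum of concave functions and therefore concave.

For tightness, let $X\in\{\varepsilon,1\}$ with $\mathbb P(X=\varepsilon)^T=\alpha(1-\varepsilon)$. Then $F=\varepsilon$. Posting 1 for $T-1$ periods and then $\varepsilon$ gives the CVaR

$$\varepsilon+(1-\varepsilon)\Big(1-\frac{\mathbb P(X=\varepsilon)^{T-1}}{\alpha}\Big)_+,$$

which tends to $\varepsilon(2-\varepsilon)$ as $T\to\infty$. Now let $\varepsilon\to0$. ∎

## S.2 Proof of Lemma 1

If $p=1$, then $k=m=T$ and all claims hold with $\lambda=0$. Let $p<1$, and write

$$\kappa=\frac kT,\qquad f_0=1-\frac mT>0,\qquad f_1=\frac{m+B}{T}.$$

By (5), $k\le m$. Moreover,

$$k\ge g_1(p)=1-f_0^T\ge1-e^{-m}\ge\frac m{1+m}.\tag{6}$$

This proves the second inequality in (a) and shows that $0<\kappa<1$.

Let $Z$ attain the minimum in (1) for $N_p$. For $u>0$, Jensen's inequality gives

$$(1-p+pu)^T=\mathbb E[u^{N_p}]\ge\alpha\,\mathbb E[Zu^{N_p}]\ge\alpha u^k.$$

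By (4), this means $f_0+f_1u\ge u^\kappa$. Choosing $u=\kappa f_0/((1-\kappa)f_1)$ yields

$$\Big(\frac{f_0}{1-\kappa}\Big)^{1-\kappa}\Big(\frac{f_1}{\kappa}\Big)^{\kappa}\ge1.$$

Define $\lambda=\frac{1-\kappa}{\kappa}\ln\frac{1-\kappa}{f_0}$, which is nonnegative because $k\le m$. Then

$$f_0=(1-\kappa)e^{-\kappa\lambda/(1-\kappa)},\qquad f_1\ge\kappa e^{\lambda}.\tag{7}$$

**Parts (a) and (b).** The first relation in (7) gives $f_0\ge1-\kappa-\kappa\lambda$, that is, $m\le k(1+\lambda)$. The second then gives

$$B=Tf_1-m\ge ke^\lambda-k(1+\lambda)=k\psi(\lambda).$$

The inequality $\lambda\le k(1+\lambda)$ is clear if $k\ge1$. If $k<1$, we use $f_0^T\ge1-k$ from (6) to obtain

$$k\lambda\le T\ln(1-\kappa)-T\ln f_0\le-k-\ln(1-k)\le\frac{k^2}{1-k}.$$

Hence $\lambda(1-k)\le k$, as required.

**Part (c).** We may assume $x\ge0$. By (7) and the convexity of the $n$-th power, the left side is at least $y^n$, where

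$$y=(1-\kappa)e^{-\kappa\lambda/(n(1-\kappa))}\,x+\kappa e^{\lambda/n}(x-r)_+\ge0.$$

Put $w=\kappa(1+\lambda/n)$. Applying $e^z\ge1+z$ to both exponentials gives $y\ge(1-w)x+w(x-r)_+\ge x-wr$. ∎

## S.3 Proof of Lemma 2

Let $Y$ have the distribution function $\mathbb P(Y\le i)=\min\{1,\mathbb P(N_p\le i)/\alpha\}$. By the quantile representation, $g=\mathbb E[Y]$ and $g_C=\mathbb E[\min\{Y,C\}]$.

The mass function of $Y$ arises from a binomial one by scaling, truncating on the right and possibly reducing the last positive term. It is therefore log-concave, with contiguous support. Consequently, the hazard rate $\mathbb P(Y=i)/\mathbb P(Y\ge i)$ is nondecreasing. Writing survival probabilities as products of one minus the hazard rates gives the standard inequality (see Barlow and Proschan 1975)

$$\mathbb P(Y\ge C+i)\le\mathbb P(Y\ge C)\,\mathbb P(Y\ge i).$$

Summing over $i\ge1$ yields $g-g_C\le\mathbb P(Y\ge C)\,g\le g_C\,g/C$. ∎

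## S.4 Proof of Proposition 2

We assume $W>0$, as the case $W=0$ follows by letting $W\searrow0$. Put

$$a=\min\{1,W^{-1/2}\},\qquad d=(1+a)W.$$

The claim is that $\mathrm{CVaR}_\alpha(R)\le d+2aW$.

### S.4.1 A sufficient condition

It suffices to find a nonnegative, nondecreasing function $s$ such that

$$x-2aW\le s(x)\le x_+\tag{8}$$

and, for every available offer and all real $x$,

$$\Big(1-\frac mT\Big)s(x)+\frac{m+B}{T}\,s(x-r)\ge s\Big(x-\frac dT\Big).\tag{9}$$

To see this, fix $q$ and let $R_i$ be the revenue from the first $i$ customers. By (4) and (9), the process

$$\beta^{-i}\,s\Big(q-R_i-\frac{(T-i)\,d}{T}\Big),\qquad i=0,\dots,T,$$

is a submartingale. Together with (8), this gives

$$\frac1\alpha\mathbb E[(q-R)_+]\ge\frac1\alpha\mathbb E[s(q-R)]\ge s(q-d)\ge q-d-2aW.$$

The claim follows from (1).

Offers with $m\le0$ satisfy (9) automatically, because then $1-m/T\ge1$, while $m+B\ge0$ always holds. From now on, let $m>0$, and take $k$ and $\lambda$ from Lemma 1. By assumption, $rk\le W$.

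### S.4.2 Bounds common to all offers

We choose numbers $\ell,\mu\ge0$, independent of the offer, such that

$$B=\frac{\mu\,\psi(\ell)}{1+\ell},\qquad rk\lambda\le W\ell,\tag{10}$$

and, whenever $\ell>0$, such that $\mu>0$ and

$$mr\le W+W\ell\min\{1,m/\mu\}.\tag{11}$$

Note that (10) and Lemma 1(a) already imply $mr\le W(1+\ell)$.

**Case $W\le1$.** Define $\ell$ by $\ell\psi(\ell)/(1+\ell)=B$, and let $\mu=\ell$. Lemma 1(b) gives $\lambda\psi(\lambda)/(1+\lambda)\le k\psi(\lambda)\le B$. Hence $\lambda\le\ell$, and (10) holds. Lemma 1(a) gives $mr\le W(1+m)$, which completes (11).

**Case $W>1$.** Define $\ell$ by $W\psi(\ell)=B$, and let $\mu=W(1+\ell)$. As $\psi$ is convex with $\psi(0)=0$, and as $r\le1$,

$$\psi\Big(\frac{rk}{W}\lambda\Big)\le\frac{rk}{W}\psi(\lambda)\le\frac BW=\psi(\ell).$$

This proves (10). Inequality (11) is completed by

$$mr\le\min\{\mu,m\}\le\frac{\mu+\ell m}{1+\ell}=W+\frac{W\ell m}{\mu}.$$

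### S.4.3 Construction of $s$

If $\ell\le a$, take $s(x)=x_+$. Then $rk(1+\lambda)\le d$, and (9) follows from Lemma 1(c) with $n=1$.

If $\ell>a$, put

$$n=\frac\ell a>1,\qquad x_0=\frac{2W(1+\ell)}{a\mu},\qquad s(x)=\begin{cases}\dfrac{x_0}{n}\Big(\dfrac{x_+}{x_0}\Big)^n,&x\le x_0,\\[2mm] x-x_0\Big(1-\dfrac1n\Big),&x\ge x_0.\end{cases}$$

This function is nonnegative, nondecreasing, convex and continuously differentiable. It satisfies $x-x_0(1-1/n)\le s(x)\le x_+$.

If $W\le1$, then $x_0(1-1/n)=2W(1-\ell^{-2})\le2aW$. If $W>1$, then $x_0=2/a=2aW$. Thus, (8) holds in both cases.

Furthermore, $xs'(x)\le n\,s(x)$ for $x>0$, so $s(x)/x^n$ is nonincreasing there. Therefore,

$$s(zx)\ge z^ns(x)\qquad\text{for all }z\in[0,1]\text{ and }x\in\mathbb R.\tag{12}$$

### S.4.4 Verification of (9)

**Case $x\le x_0$.** At all three arguments in (9), $s$ is the same multiple of the truncated $n$-th power. By (10), $rk(1+\lambda/n)\le W+W\ell/n=d$. Hence, (9) follows from Lemma 1(c).

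**Case $x\ge x_0$.** Put

$$\tau=\min\Big\{1,\frac\mu m\Big\},\qquad\theta_0=\frac{\ell}{2(1+\ell)},\qquad\theta=a\tau\theta_0\le\frac a2.$$

We first show that

$$(1-\theta)^n\ge\frac{m}{m+B}.\tag{13}$$

By the concavity of the logarithm,

$$\ell\ln\Big(1+\frac\ell2\Big)\ge\int_1^{1+\ell}\ln z\,dz=(1+\ell)\ln(1+\ell)-\ell.$$

Since $1-\theta_0=(1+\ell/2)/(1+\ell)$, this and (10) give

$$(1-\theta_0)^\ell\ge(1+\ell)e^{-\ell}=\Big(1+\frac B\mu\Big)^{-1}.$$

Bernoulli's inequality for the exponents $a\tau\le1$ and $\tau\le1$ now yields

$$(1-\theta)^n\ge(1-\theta_0)^{\ell\tau}\ge\Big(1+\frac B\mu\Big)^{-\tau}\ge\Big(1+\frac{\tau B}\mu\Big)^{-1}\ge\Big(1+\frac Bm\Big)^{-1},$$

which is (13).

Next, observe that

$$m\theta x_0=W\ell\min\{1,m/\mu\},\qquad(1-\theta)d\ge\Big(1-\frac a2\Big)(1+a)W\ge W.$$

By (11), we get $r\le\theta x_0+(1-\theta)d/m$. As $x\ge x_0$, it follows that $x-r\ge(1-\theta)(x-d/m)$. Monotonicity, (12) and (13) imply

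$$s(x-r)\ge\frac m{m+B}\,s\Big(x-\frac dm\Big).$$

The left side of (9) is therefore at least

$$\Big(1-\frac mT\Big)s(x)+\frac mT\,s\Big(x-\frac dm\Big)\ge s\Big(x-\frac dT\Big),$$

where the last step uses convexity and $0<m\le T$. ∎

## S.5 Proof of Proposition 3

With ample capacity, every price satisfies $r\,g(p(r))\le F$. Proposition 2 applies directly with $W=F$.

For general $C$, let $v=F/C$. Lemma 2 gives $r\,g(p(r))\le F+v\,g(p(r))$, and so

$$(r-v)_+\,g(p(r))\le F.$$

Since at most $C$ units are sold, $R\le F+R'$, where $R'$ is the sum of $(r-v)_+$ over all sales. This sum is the revenue of a policy that uses the offers $((r-v)_+,p(r))$, and the offer $(0,0)$ after a stock-out. Proposition 2 gives $\mathrm{CVaR}_\alpha(R')\le F+3\min\{F,\sqrt F\}$, and the claim follows. ∎

## S.6 Proof of Proposition 4

**Instance.** Ratios are invariant under scaling, so we let the WTP range over $[0,4]$. Let $K\ge4$ be an integer, $T=K^4$, and $C\in\{K^3,T\}$. Set $p(r)=1$ for $r\le1/C$ and $p(r)=0$ for $r>4$. In between, set

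$$1-p(r)=\alpha^{w(r)},\qquad w(r)=\frac1{T-\lfloor1/r\rfloor}.$$

This defines a distribution on $\{1/C,\dots,1/2,1,4\}$.

At a fixed price $r\in(1/C,4]$, the first $T-\lfloor1/r\rfloor$ customers all refuse with probability $\alpha$. Revenue is then at most 1. The price $1/C$ earns exactly 1, and lower prices earn less. By (2), $F=1$.

**Weights.** The *weight* of a history is the sum of $w(r)$ over its refusals. Its probability is at most $\alpha$ raised to its weight. We construct a deterministic policy that does not depend on $\alpha$. For fixed $K$, the finitely many histories of weight greater than 1 then have total probability $o(\alpha)$ as $\alpha\to0$.

Let $S=T+1$. The policy keeps a counter $y$. It starts at 1, increases by 1 after a sale, and decreases by $1/(Sr-1)$ after a refusal of price $r$. Since $Sw(r)\ge1+1/(Sr-1)$, the weight after $i$ customers is at least $(i+1-y)/S$.

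**Policy.** To *gamble* means to post the price 4 to all remaining customers.

1. Post 1 to the first customer. After a refusal, gamble. After a sale, $y=2$.
2. The next $t_0=T-K^3-1$ customers form the main phase. With $t$ of them still to come, post
$$r(t,y)=\frac1S\Big(1+\frac{t+y}{y(y+1)}\Big).\tag{14}$$
From the first time that this value is below $1/K$, post $1/K^2$ instead. End the phase early once $K^2$ units have been sold at that price. If $y\le0$ occurs after any customer of the main phase, gamble.
3. After the main phase, post $1/C$.

Steps 1 and 2 sell at most $2K^2<C$ units, as shown below. Thus, stock is available for every gamble, and a gamble with a sale earns at least 4.

A gamble without a sale produces a history of weight greater than 1. If it starts in step 1, the weight is $1/(T-1)+(T-1)/T>1$. If it starts after customer $i<T$ in step 2, the weight is at least $(i+1)/S+(T-i)/T>1$.

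**An invariant.** Let $U(t,y)=\frac tS\big(1+\frac1y\big)$. A sale at price (14) satisfies

$$U(t,y)-U(t-1,y+1)=r(t,y).$$

A refusal changes the counter to $y'=y(t-1)/(t+y)$. If $t\ge2$, then $U(t-1,y')=U(t,y)$. If $t=1$, then $y'=0$ and the policy gambles.

Thus, while (14) is used, the main-phase revenue plus $U$ equals $U_0=3t_0/(2S)<3/2$. In particular, these prices are below $3/2$, and at most $3K/2$ sales occur at them. Hence $y\le2K$ during this part of the phase. Steps 1 and 2 together sell at most $1+3K/2+K^2\le2K^2$ units.

**Histories without a gamble.** If (14) is used throughout, the main phase earns $U_0$. Otherwise, let $(t,y)$ be the state at the switch and put $h=t/(Sy)$. Then

$$\frac h{y+1}\le r(t,y)<\frac1K,\qquad h(y+1)=U(t,y)<\frac32.$$

It follows that $h<\sqrt{3/(2K)}$. The main-phase revenue before the switch is $U_0-t/S-h$.

Suppose that $j$ units are then sold at the price $1/K^2$. Either $j=K^2$, or all $t$ customers see this price and the final counter satisfies

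$$y+j-\frac{(t-j)K^2}{S-K^2}>0.$$

The latter implies $j>tK^2/S-y$. In both cases, these sales earn at least $t/S-2/K$. As $K\to\infty$, the main phase therefore earns at least $3/2-o(1)$, uniformly over these histories.

Step 1 adds 1. If $C=K^3$, step 3 sells all remaining stock and adds at least $1-2/K$. Total revenue is thus at least $7/2-o(1)$ for $C=K^3$, and at least $5/2-o(1)$ for $C=T$. Applying (2), letting $\alpha\to0$ and then $K\to\infty$ completes the proof. ∎

## S.7 Proof of Proposition 5

**Instance.** Fix $\eta\in(0,1/4)$, and choose $\rho\in(0,\eta]$ with $\eta e^{\eta/\rho}\ge1$. Let $H$ be the binary entropy in nats. Choose $\Lambda\ge2/\rho$ so large that

$$\frac1\Lambda+H\Big(\frac1\Lambda\Big)<\eta,\qquad ye^{1-y}+\min\Big\{\frac y{\rho\Lambda},1\Big\}\le1+\eta\quad\text{for all }y\ge0.\tag{15}$$

The second condition can be met because $ye^{1-y}\le1$ and $ye^{1-y}\to0$ as $y\to\infty$. Put

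$$\beta=e^{-\Lambda},\qquad r_0=\frac{\beta}{e\rho\Lambda},\qquad u=\rho Tr_0=\frac{\beta T}{e\Lambda}.$$

Let the WTP be uniform on $[r_0,r_0+1]$, to be divided by $1+r_0$ afterwards. For $y\ge-\Lambda$, the price $r(y)=r_0+\beta e^{-y}$ is refused with probability $e^{-(\Lambda+y)}$.

**Fixed prices.** Prices up to $r_0$ earn at most $u$, and prices $r(y)$ with $y\le0$ have a CVaR of zero. For $y>0$, let $j=\min\{T,\lceil Ty/\Lambda\rceil\}$. The first $T-j$ customers all refuse with probability at least $\alpha$. By (2), the CVaR is at most $r(y)\min\{Ty/\Lambda+1,\rho T\}$. With (15), we obtain

$$r_0C\le F\le(1+\eta)u+2.$$

**Dynamic policy.** Let $T$ be large, so that $C>T/\Lambda+2$. Post $r(1)$ to the first $T-C$ customers. As soon as more than $(1-4\eta)T/\Lambda$ of them have bought, switch to $r_0$ and sell out. This earns at least

$$r_0C+(1-4\eta)u\ge(2-4\eta)u-r_0.$$

If the switch does not occur, post $r(-\eta/\rho)$ to the last $C$ customers. If more than $\eta T/\Lambda$ of them buy, revenue is at least $\eta e^{1+\eta/\rho}u\ge2u$.

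Every other history has $j\le(1-3\eta)T/\Lambda$ sales. Its probability is at most

$$\exp\Big\{-\Lambda(T-j)-(T-C-j)+\frac{\eta C}{\rho}\Big\}\le\alpha\,e^{-(\eta-1/\Lambda)T}.$$

There are at most $e^{H(1/\Lambda)T}$ such histories. By (15), their total probability is $o(\alpha)$. Now (2) gives $\liminf D/F\ge(2-4\eta)/(1+\eta)$, and $\eta$ can be arbitrarily small. ∎

## S.8 Proof of Proposition 6

Let $C=T$ be even. Let the WTP equal 1 or $r_T=g(1/2)/T$, each with probability $1/2$. Both prices have the CVaR $g(1/2)$, so $F=g(1/2)$.

CVaR is continuous under convergence in distribution with bounded second moments. The central limit theorem therefore gives

$$F=\frac T2-(\gamma+o(1))\frac{\sqrt T}2,$$

where $-\gamma$ is the CVaR of a standard normal variable.

Let $G_1,G_2$ be independent normal variables with mean $\gamma/2$ and variance $1/2$. Their sum has a CVaR of zero, and the supremum in (1) is attained at its $\alpha$-quantile $q$.

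Post 1 during the first half of the horizon. Switch to $r_T$ if the revenue so far is at least $F/2+q\sqrt T/2$, and keep the price otherwise. Then $2(R-F)/\sqrt T$ has bounded second moments and converges in distribution to

$$G=G_1+G_2\,1_{\{G_1<q\}}.$$

On $\{G_1<q\}$, the shortfall of $G$ below $q$ equals that of $G_1+G_2$. On $\{G_1\ge q\}$, it is zero, whereas that of $G_1+G_2$ has a positive expectation. By (1), $\mathrm{CVaR}_\alpha(G)>0$. Since $F/T\to1/2$, the claim follows. ∎

## S.9 Proof of Proposition 7

**Part (a).** Let $e_0=0$ and $e_i=(2T)^{i-T-1}$ for $i=1,\dots,T$. At the price $r_i=T^{-i}$, where $0\le i\le T$, a customer buys $0$, $T^i$ or $T^{i+1}$ units. The payment is thus $0$, $1$ or $T$, with the following probabilities:

- Payment 0 has probability $\alpha^{(1+e_i)/T}$.
- Payment 1 has probability $\alpha^{1/T-e_i}$ if $i\ge1$, and probability 0 if $i=0$.
- Payment $T$ has the remaining probability, which is positive for small $\alpha$.

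The quantities increase stochastically in $i$, so they can be coupled into a nonincreasing demand function. Any other price in $[0,1]$ has the demand of the next higher $r_i$. There is no demand at prices above 1.

At the fixed price $r_0$, revenue is zero with probability $\alpha$. At $r_i$ with $i\ge1$, one payment of 1 followed by $T-1$ refusals has probability $\alpha^{1-e_i/T}\ge\alpha$. By (2), $F\le1$.

Now post $r_1,r_2,\dots$ until the first refusal, and $r_0$ afterwards. Revenue is below $T$ only if, for some $i$, the first $i-1$ customers pay 1 and all others refuse. This has probability $\alpha^{z_i}$, where

$$z_i=1+\frac{e_i}{T}-\sum_{j<i}e_j>1.$$

By (2), $\liminf D\ge T$ as $\alpha\to0$.

**Part (b).** Let $w_i$ be the weights, and let $D_i$ and $F_i$ be the values at the level $\alpha_i$. Revenue is nonnegative, so $w_iF_i\le F$. Proposition 3 gives

$$D\le\sum_iw_iD_i\le5\sum_iw_iF_i\le5MF.$$

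For the lower bound, let $C=1$, $T=M$ and $\varepsilon\in(0,1)$. Define $\alpha_1=1$ and $\alpha_{i+1}=(\varepsilon\alpha_i)^M$. Use the weights $\varepsilon^{-i}$, whose normalization does not affect the ratio. Let $X\in\{0,\varepsilon^M,\dots,\varepsilon\}$ with $\mathbb P(X<\varepsilon^i)=\varepsilon\alpha_i$.

The fixed price $\varepsilon^j$ fails with probability $\alpha_{j+1}$. Its CVaR therefore vanishes at all levels $\alpha_i$ with $i>j$, and its value is at most $\sum_{i\le j}\varepsilon^{j-i}\le1/(1-\varepsilon)$.

Posting $\varepsilon,\varepsilon^2,\dots,\varepsilon^M$ in turn gives $\mathbb P(R<\varepsilon^i)\le\varepsilon\alpha_i$ for every $i$. By (2), this policy has a value of at least $M(1-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
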